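# Dual Splitting without the Non-linear Mapping: An Efficiency Threshold for Economic Dispatch in Multi-energy Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dispatch factor of an energy hub enters the supply-demand balance non-linearly, and the dual splitting method of Wang et al. (2020) removes it by a change of variables. This paper asks whether the iteration still converges when it updates the dispatch factors themselves. Let $\kappa$ be the largest ratio of furnace to CHP heat efficiency, and let $\theta\ge1$ be the weight of the price extrapolation, which is 1 in the original method. If $\kappa<1+\theta$, the direct iteration converges to a global optimum for all smooth convex costs, under explicit stepsize bounds that depend on the initial point. The time-averaged cost error and mismatch are $O(1/k)$, and the iterates converge linearly for quadratic costs. The threshold is exact when the number of balance equations is unrestricted: if $\kappa>1+\theta$, there are arbitrarily small stepsizes, each with a system on which the iteration cycles. For general analytic conversion curves, the threshold is set by convexity of the power $1+2\theta$ of the conversion error.

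*Keywords:* Multi-energy systems, economic dispatch, splitting method, hidden convexity, non-linear equality constraints

## 1. INTRODUCTION

In a multi-energy system (MES), an energy hub (EH) divides its gas between a furnace and a combined heat and power (CHP) unit. The share sent to the CHP is called the dispatch factor (Geidl and Andersson, 2007). It multiplies the gas input, so the economic dispatch (ED) problem has non-linear equality constraints.

Wang et al. (2020) made this problem convex by a linear-fractional mapping of each dispatch factor, and then applied the dual splitting approach of Xu et al. (2019). They introduced the mapping because the available distributed methods had no rate guarantee for such constraints. We ask whether the iteration itself needs the mapping, or only its proof.

Several lines of work come close to this question. Primal-dual splitting with non-linear operators converges under local regularity or growth conditions (Valkonen, 2014; Clason et al., 2019). Non-convex augmented Lagrangian methods reach critical points when the constraints are regular and the penalty is large enough (Bolte et al., 2018). For problems that become convex after a change of variables, Fatkhullin et al. (2024) analyzed projected gradient methods, and Fatkhullin et al. (2025) handled inequality constraints through a sequence of subproblems. Saddle problems with such hidden structure have been solved in continuous time (Flokas et al., 2021) and by preconditioning with the hidden mapping (Sakos et al., 2023).

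To our knowledge, none of these results determines when the plain iteration with constant stepsizes converges. In continuous time, a gradient flow in the dispatch factor is a mirror flow in the convex variable (Amid and Warmuth, 2020). In discrete time, a second-order error appears (Ghai et al., 2022). The damping supplied by the price extrapolation is also of second order, so reducing the stepsizes does not decide which effect prevails. In this paper we compare the two exactly. The contributions are as follows.

1) We define a curvature index $\nu$ of the conversion curves and prove convergence to a global optimum when $\theta>\nu$ and the stepsize is below explicit bounds. Neither strong convexity nor regularity of the constraints is required. For an EH, $\nu\le\kappa-1$. Hence the original extrapolation suffices whenever the furnace is less than twice as efficient at producing heat as the CHP.

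2) For every analytic curve with $\nu>\theta$, we construct periodic orbits at arbitrarily small stepsizes. These examples use one node and more than two balance equations, and their size grows as the stepsize decreases.

3) Beyond the threshold, convergence still holds for a fixed system in which each carrier has an unsaturated supplier with strictly convex cost. Both stepsizes must then be small, at a fixed ratio, and the bound depends on the system.

Section 2 formulates the problem and Section 3 states the direct algorithm. Section 4 proves convergence, Section 5 constructs the periodic orbits, and Section 6 concludes.

*Notations:* We write $\Delta v=v_{k+1}-v_k$ and $\|v\|_H^2=v^THv$. The symbols $H^\dagger$, $\rho(H)$ and $\Pi_X$ denote the pseudoinverse, the spectral radius and the projection onto $X$. The vector $\mathbf 1$ has all entries equal to one.

## 2. PROBLEM FORMULATION

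### 2.1 EH Model

We use the hub of Wang et al. (2020). Its inputs $p=(p^e,p^g)$, loads $(l^e,l^h)$ and dispatch factor $\alpha\in[0,1]$ satisfy

$$\eta^{e,e}p^e+\eta^{chp,e}\alpha p^g=l^e,\qquad \eta(\alpha)p^g=l^h, \tag{1}$$

where $\eta(\alpha)=\eta^{chp,h}\alpha+\eta^{g,h}(1-\alpha)$. We take $l^h>0$ and $\kappa=\eta^{g,h}/\eta^{chp,h}>1$. Solving (1) gives

$$p=d-\sigma(\alpha)u,\qquad \sigma(\alpha)=l^h\Big(1-\frac{\eta^{g,h}}{\eta(\alpha)}\Big), \tag{2}$$

with

$$d=\Big[\frac{l^e}{\eta^{e,e}}\ \ \frac{l^h}{\eta^{g,h}}\Big]^T,\qquad u=\Big[\frac{\eta^{chp,e}}{\eta^{e,e}(\eta^{chp,h}-\eta^{g,h})}\ \ \frac1{\eta^{g,h}}\Big]^T.$$

The requirement $p\succeq0$ restricts $\alpha$ to an interval $[0,\bar\alpha]$.

### 2.2 Communication Network Model

The $m\ge1$ nodes exchange prices over an undirected graph with weight matrix $W=(w_{ii'})$.

**Assumption 1.** $W$ is symmetric, doubly stochastic and positive definite, and $\rho(W-\mathbf 1\mathbf 1^T/m)<1$.

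When prices lie in $\mathbf R^r$, we also write $W$ for $W\otimes I_r$. We set $\Lambda=I-W$.

### 2.3 ED Problem in MESs

We consider

$$\min_{x_j\in X_j}\ C(x)=\sum_{j=1}^n f_j(\sigma_j(x_j))\qquad s.t.\quad \sum_{j=1}^n\sigma_j(x_j)u_j=\sum_{i=1}^m d_i, \tag{3}$$

where $u_j,d_i\in\mathbf R^r$ and the scalar $x_j$ belongs to node $i(j)$. We call $\sigma_j$ the conversion curve of $x_j$. The mismatch is the right side of the constraint minus its left side.

The problem of Wang et al. (2020) has $r=2$. Each node owns two supplies, for which $\sigma_j$ is the identity and $u_j$ is a coordinate vector. It also owns one dispatch factor, for which $f_j=0$ and $\sigma_j,u_j$ are given by (2).

**Assumption 2.** Problem (3) is feasible. Each $X_j$ is a compact interval on which $\sigma_j$ is $C^2$ and $\sigma_j'\neq0$. Each $f_j$ is convex and has an $L$-Lipschitz derivative on $\sigma_j(X_j)$.

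In the variables $\beta_j=\sigma_j(x_j)$, problem (3) is convex with polyhedral constraints. It therefore has a *solution pair* $(x^*,\lambda^*)$, meaning that $x^*$ is feasible and each $\beta_j^*$ minimizes $f_j(\beta)-\beta u_j^T\lambda^*$ on $\sigma_j(X_j)$. Every such $x^*$ is a global optimum.

## 3. DUAL SPLITTING IN THE ORIGINAL VARIABLES

### 3.1 Curvature Index

For a curve $\sigma$ on $X$, define

$$\nu(\sigma)=\max_{x,\tilde x\in X}\ -\frac{(\sigma(x)-\sigma(\tilde x))\,\sigma''(x)}{2\sigma'(x)^2}, \tag{4}$$

and let $\nu=\max_j\nu(\sigma_j)$. Differentiating twice shows that $\theta\ge\nu(\sigma)$ if and only if $|\sigma(\cdot)-\sigma(\tilde x)|^{1+2\theta}$ is convex for every $\tilde x$. For $\theta=1$, this says that the cube of the conversion error is convex.

For the curve (2), the quotient in (4) equals $\eta(\alpha)/\eta(\tilde\alpha)-1$. Therefore

$$\nu(\sigma)\le\kappa-1,\quad\text{with equality when }\bar\alpha=1. \tag{5}$$

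### 3.2 Algorithm Development

Fix $\tau,\gamma>0$ and $\theta\ge1$.

**Algorithm 1: Direct dual splitting**

*Initialization:* Set $\xi_{i,0}=d_i$, and choose any $y_{i,0}\in\mathbf R^r$ and $x_{j,0}\in X_j$. Repeat the following steps.

*Step 1:* $\displaystyle y_{i,k+1}=\sum_{i'}w_{ii'}y_{i',k}+\tau\Big(\xi_{i,k}-\sum_{j:\,i(j)=i}\sigma_j(x_{j,k})u_j\Big).$

*Step 2:* $\displaystyle \xi_{i,k+1}=\xi_{i,k}-\frac1\tau\Big(y_{i,k+1}-\sum_{i'}w_{ii'}y_{i',k+1}\Big).$

*Step 3:* With $\hat y_{i,k}=y_{i,k+1}+\theta(y_{i,k+1}-y_{i,k})$,

$$x_{j,k+1}=\Pi_{X_j}\Big(x_{j,k}-\gamma\sigma_j'(x_{j,k})\big[f_j'(\sigma_j(x_{j,k}))-u_j^T\hat y_{i(j),k}\big]\Big).$$

**Remark 3.** For $\theta=1$ this is the algorithm of Wang et al. (2020), with the gradient step taken in $\alpha$ instead of $\beta$. The communication is unchanged. The curve is used only to evaluate the constraint and its derivative, and is never inverted.

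**Remark 4.** For $m=1$, Algorithm 1 is the linearized augmented Lagrangian method with penalty $\theta\tau$ and multiplier stepsize $\tau$.

## 4. CONVERGENCE ANALYSIS

Assumptions 1 and 2 hold throughout this section. Let $D$ be the matrix whose $j$-th column has $u_j$ in block $i(j)$ and zeros elsewhere. Fix a solution pair as reference, and set

$$\rho=\rho(D^TW^{-1}D),\qquad M=\max_j\max_{X_j}|\sigma_j'|,$$

$$K=\max_j\frac{\max_{X_j}|\sigma_j''|}{\min_{X_j}|\sigma_j'|},\qquad G=\max_j\max_{\sigma_j(X_j)}|f_j'-u_j^T\lambda^*|.$$

The errors are

$$e=\beta-\beta^*,\quad v=y-\mathbf 1\otimes\lambda^*,\quad z=\tau(\xi-D\beta^*),\quad w=\tau De.$$

Step 2 preserves $\sum_i\xi_i$, so $z$ lies in the range of $\Lambda$. For $q=(y,\xi,x)$ we use the residual

$$\|\Delta q\|^2=\|\Delta v\|_W^2+\|\Delta z\|_{\Lambda^\dagger}^2+\tfrac\tau\gamma\|\Delta x\|^2.$$

Define $F=\sum_jF_j$ and $\Phi=\sum_j\Phi_j$ by

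$$F_j=f_j(\beta_j)-f_j(\beta_j^*)-e_ju_j^T\lambda^*\ge0,\qquad \Phi_j=\int_{x_j^*}^{x_j}\frac{\sigma_j(t)-\beta_j^*}{\sigma_j'(t)}\,dt\ge\frac{e_j^2}{2M^2}.$$

For $\varepsilon\in(0,1]$, put $\mu=(1-\varepsilon)/2$ and $b=\theta+\mu\ge1$. The Lyapunov function is

$$V=E+\tfrac\tau\gamma\Phi+\tau bF,$$

$$E=\tfrac12\|v\|_W^2+\tfrac12\|z\|_{\Lambda^\dagger}^2+\mu\langle v,z\rangle+\tfrac\mu2\|v\|_\Lambda^2-b\langle v,w\rangle.$$

The potential $\Phi$ is the one used in continuous time by Flokas et al. (2021), and $E$ modifies the metric of Wang et al. (2020). A duality gap such as $F$ appears in the Lyapunov analysis of convex primal-dual methods with general extrapolation (Banert et al., 2023; Upadhyaya, 2026).

The next two lemmas bound the same quantity,

$$J_k=\langle v_{k+1}+\theta\Delta v,\ w_k+b\Delta w\rangle.$$

**Lemma 5.** For all $k\ge0$,

$$J_k\le-\Delta E-\tfrac\varepsilon2\big(\|\Delta v\|_W^2+\|\Delta z\|_{\Lambda^\dagger}^2\big)+\theta b\langle\Delta v,\Delta w\rangle.$$

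**Proof.** Steps 1 and 2 give

$$v_{k+1}=Wv_k+z_k-w_k,\quad \Delta z=-\Lambda v_{k+1},\quad w_k=z_{k+1}-W\Delta v. \tag{6}$$

Since $\langle v_{k+1},\Delta w\rangle=\Delta\langle v,w\rangle-\langle\Delta v,w_k\rangle$, we have

$$J_k=\langle v_{k+1},w_k\rangle-\mu\langle\Delta v,w_k\rangle+b\Delta\langle v,w\rangle+\theta b\langle\Delta v,\Delta w\rangle.$$

By (6),

$$\langle v_{k+1},w_k\rangle=-\tfrac12\Delta\big(\|v\|_W^2+\|z\|_{\Lambda^\dagger}^2\big)-\tfrac12\|\Delta v\|_W^2-\tfrac12\|\Delta z\|_{\Lambda^\dagger}^2,$$

$$\langle\Delta v,w_k\rangle=\Delta\langle v,z\rangle+\langle v_k,\Lambda v_{k+1}\rangle-\|\Delta v\|_W^2.$$

Finally, $-\langle v_k,\Lambda v_{k+1}\rangle\le\|v_{k+1}\|_\Lambda^2-\frac12\Delta\|v\|_\Lambda^2$ and $\|v_{k+1}\|_\Lambda=\|\Delta z\|_{\Lambda^\dagger}$. Substituting and using $\frac12-\mu=\frac\varepsilon2$ proves the lemma. ∎

Let $\nu_k\le\nu$ be the largest value of the quotient in (4) over all $j$, with $\tilde x=x_j^*$ and $x$ between $x_{j,k}$ and $x_{j,k+1}$.

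**Lemma 6.** If

$$bK|\Delta x_j|\le\varepsilon/4\quad\text{for all }j, \tag{7}$$

then

$$J_k\ge\tau F(x_k)+\tau b\Delta F+\tfrac\tau\gamma\Delta\Phi+\tfrac\tau\gamma\Big(\theta-\nu_k-\tfrac{3\varepsilon}4-\tfrac{\gamma bLM^2}2\Big)\|\Delta x\|^2.$$

**Proof.** Fix $j$ and omit it from $x,e,\sigma$. Let $g=f_j'(\sigma(x_k))-u_j^T\lambda^*$, and let $a$ be the $j$-th entry of $D^T(v_{k+1}+\theta\Delta v)$. By Step 3,

$$a=g+\frac{\Delta x/\gamma+\mathsf n}{\sigma'(x_k)}, \tag{8}$$

where $\mathsf n$ is in the normal cone of $X_j$ at $x_{k+1}$. Multiply (8) by $\tilde e=e_k+b\Delta e=e_{k+1}+(b-1)\Delta e$.

Convexity and smoothness give

$$g\tilde e\ge F_j(x_k)+b\Delta F_j-\tfrac12bLM^2(\Delta x)^2.$$

The numbers $e_{k+1}/\sigma'(x_k)$ and $\Delta e/\sigma'(x_k)$ have the signs of $x_{k+1}-x^*$ and $\Delta x$, respectively. Since $b\ge1$, it follows that $\mathsf n\tilde e/\sigma'(x_k)\ge0$.

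Between $x_k$ and $x_{k+1}$ we have $\Phi_j''=1-e\sigma''/\sigma'^2\le1+2\nu_k$. The mean value theorem and Taylor's formula therefore give

$$\frac{\tilde e\,\Delta x}{\sigma'(x_k)}\ge\Phi_j'(x_k)\Delta x+b(1-K|\Delta x|)(\Delta x)^2\ge\Delta\Phi_j+\Big(b-\frac\varepsilon4-\frac12-\nu_k\Big)(\Delta x)^2.$$

The last coefficient equals $\theta-\nu_k-3\varepsilon/4$. Since $J_k$ is the sum of the terms $\tau a\tilde e$, the lemma follows. ∎

**Lemma 7.** Suppose that

$$\gamma M^2\Big(\frac{bL}2+\frac{\theta^2b^2\tau\rho}\varepsilon\Big)\le\frac\varepsilon8. \tag{9}$$

Then

$$V\ge\tfrac\tau{2\gamma}\Phi+\tfrac14\big(\|v\|_W^2+\|z\|_{\Lambda^\dagger}^2+\|w\|_{W^{-1}}^2\big), \tag{10}$$

$$|\Delta x_j|\le\gamma M\big(G+10\theta\sqrt{\rho V_k}\big). \tag{11}$$

At every step where (7) holds,

$$\Delta V\le-\tau F(x_k)-\tfrac\varepsilon8\|\Delta q\|^2+\tfrac\tau\gamma(\nu_k+\varepsilon-\theta)\|\Delta x\|^2. \tag{12}$$

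**Proof.** We have

$$2|\langle v,z\rangle|\le\|v\|_\Lambda^2+\|z\|_{\Lambda^\dagger}^2,\qquad b|\langle v,w\rangle|\le\tfrac14\|v\|_W^2+b^2\|w\|_{W^{-1}}^2.$$

By (9), $b^2\|w\|_{W^{-1}}^2\le2b^2\tau^2\rho M^2\Phi\le\frac\tau{4\gamma}\Phi$. These inequalities yield (10).

Since $0\prec W\preceq I$, (6) and (10) give $\|v_k\|_W\le2\sqrt{V_k}$ and $\|v_{k+1}\|_W\le4\sqrt{V_k}$. Hence $|a|\le10\theta\sqrt{\rho V_k}$ in (8). Nonexpansiveness of the projection gives (11).

For (12), combine Lemmas 5 and 6 with (9) and

$$\theta b\langle\Delta v,\Delta w\rangle\le\tfrac\varepsilon4\|\Delta v\|_W^2+\varepsilon^{-1}\theta^2b^2\tau^2\rho M^2\|\Delta x\|^2.\qquad∎$$

**Theorem 8.** Let $\theta\ge1$, $\theta>\nu$ and $\varepsilon=\min\{1,\theta-\nu\}$. Suppose that (9) holds and that

$$\gamma bKM\big(G+10\theta\sqrt{\rho V_0}\big)\le\varepsilon/4. \tag{13}$$

For any $\tau$ and any initial point, both conditions hold for all sufficiently small $\gamma$. Under these conditions:

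(a) The iterates $(x_k,y_k)$ converge to $(x^\infty,\mathbf 1\otimes\lambda^\infty)$, where $(x^\infty,\lambda^\infty)$ is a solution pair.

(b) We have $\min_{t<k}\|q_{t+1}-q_t\|^2\le8V_0/(\varepsilon k)$. The averages of the mismatch and of $C(x_t)-C(x^*)$ over $t<k$ are $O(1/k)$.

(c) If every $f_j$ is linear or quadratic, the iterates converge R-linearly.

**Proof.** For fixed $\tau$ we have $\gamma^2V_0=O(\gamma)$, which proves the claim about small $\gamma$.

If $V_k\le V_0$, then (11) and (13) imply (7), and (12) gives $V_{k+1}\le V_k$. By induction, (7) holds at every step. Since (7) does not involve the reference pair,

$$\Delta V\le-\tau F(x_k)-\tfrac\varepsilon8\|\Delta q\|^2 \tag{14}$$

holds at every step for *every* reference pair.

(a) By (10) and (14), the iterates are bounded and $\Delta q\to0$. The update is continuous, so any cluster point is a fixed point. At a fixed point, Step 2 gives equal prices, Step 1 gives feasibility, and Step 3 gives optimality because $\sigma_j'\ne0$. Take a cluster point as reference. Then $V_k$ is nonincreasing and tends to zero along a subsequence. By (10), the whole sequence converges.

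(b) Summing (14) gives the residual bound and $\sum_tF(x_t)\le V_0/\tau$. Summing Step 1 over the nodes shows that the mismatch at step $t$ is $\tau^{-1}\sum_i(y_{i,t+1}-y_{i,t})$, which has bounded partial sums. Finally, $C(x_t)-C(x^*)$ equals $F(x_t)$ minus the inner product of $\lambda^*$ with the mismatch.

(c) Together with $\sum_i\xi_i=\sum_id_i$, the optimality conditions are

$$\Lambda y=0,\qquad \xi=D\beta,\qquad 0\in\nabla f(\beta)-D^Ty+\mathcal N(\beta),$$

where $f=\sum_jf_j$ and $\mathcal N$ is the normal cone of $\prod_j\sigma_j(X_j)$. They define a multifunction whose graph is a finite union of polyhedra. By Robinson (1981), the distance to its zero set is at most a constant times the residual, whenever the residual is small enough.

Let $\delta_k=\|q_k-q_{k-1}\|$. By (6) and (8), the residual at $q_k$ is $O(\delta_k)$. For large $k$ we can thus choose a reference pair with $v_k,z_k,e_k=O(\delta_k)$. By (8) again, some $\mathsf n_k\in\mathcal N(\beta_k)$ satisfies $\nabla_\beta F+\mathsf n_k=O(\delta_k)$ at $\beta_k$. Hence

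$$F(x_k)\le\langle\nabla_\beta F+\mathsf n_k,e_k\rangle=O(\delta_k^2),$$

and so $V_k=O(\delta_k^2)$. Now (14) gives $\sum_{t>k}\delta_t^2=O(\delta_k^2)$, so these tail sums decay geometrically. ∎

By (5), Theorem 8 applies whenever every hub has $\kappa<1+\theta$. The test system of Wang et al. (2020) has $\kappa=0.9/0.4=2.25$, so any $\theta>1.25$ works there. The next result allows $\theta=1$ at any ratio, under an additional hypothesis.

**Theorem 9.** Let $\theta\ge1$, with no condition on $\nu$. Let $\mathcal J$ be the set of indices for which $\sigma_j$ is the identity, $f_j$ is strictly convex and $x_j^*$ is interior to $X_j$. Suppose that $\{u_j\}_{j\in\mathcal J}$ spans $\mathbf R^r$. Then, for a fixed initial point and a fixed ratio $\tau/\gamma$, Algorithm 1 converges to a solution pair for all sufficiently small $\gamma$.

**Proof.** Take $\varepsilon=1/2$. If $F(x)=0$, then $x_j=x_j^*$ for $j\in\mathcal J$. In particular, all solution pairs have the same price $\lambda^*$.

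By (10) and (11), there is $\bar V>0$ such that $V_k\le\bar V$ implies (7) and $\nu_k\le1/2$, for every reference pair and all small $\gamma$. If this ever happens, (14) holds from then on and the proof of Theorem 8(a) applies. Suppose that it never happens along some sequence $\gamma\to0$.

Fix a reference pair. Then $V_0$ is bounded as $\gamma\to0$. While $V_k\le V_0+1$, we have $\Delta x=O(\gamma)$, so (12) holds and its last term is $O(\gamma^2)$. Hence $V_k\le V_0+1$ for $k\le\gamma^{-3/2}$, and the sum of $\tau F(x_k)+\|\Delta q\|^2$ over these steps is bounded. On some window of $\lceil1/\gamma\rceil$ consecutive steps, that sum is $O(\gamma^{1/2})$.

Rescale this window to $[0,1]$. Both $x_k$ and the mean price move by $O(\gamma)$ per step. Along a subsequence, they converge uniformly to continuous functions $x(t)$ and $\lambda(t)$. Since $\Delta q\to0$ uniformly on the window, (6) shows that every local price tends to $\lambda(t)$. Moreover, $F(x(t))=0$.

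For $j\in\mathcal J$ we obtain $x_j(t)=x_j^*$, so the projection is inactive for small $\gamma$. Summing Step 3 and passing to the limit gives $\int_0^tu_j^T(\lambda-\lambda^*)=0$ for all $t$. Thus $\lambda(t)=\lambda^*$. Summing Step 1 then shows that $x(t)$ is feasible, so $(x(1),\lambda^*)$ is a solution pair.

With this pair as reference, $v,e,w$ tend to zero at the end of the window, and so does $z$ by (6). Hence $V\to0$ there, a contradiction. ∎

## 5. SHARPNESS OF THE THRESHOLD

We now show that no conditions of the form (9) and (13) guarantee convergence for problem (3) when $\theta<\nu$.

**Theorem 10.** Let $\sigma$ be real-analytic with $\sigma'\ne0$ on a compact interval $X$, and let $1\le\theta<\nu(\sigma)$. There is an integer $r$ such that, for every large $N$, problem (3) has a feasible instance with the following properties.

(a) It has one node, $r$ balance equations and zero costs. It has $N$ variables with curve $\sigma$ and $r-1$ variables with the identity curve.

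(b) Algorithm 1 with $\tau=\gamma=2\pi/N$ has a periodic orbit on which the mismatch never vanishes.

(c) For a reference pair with $\lambda^*=0$, we have $L=G=0$, $\rho=O(1)$ and $V_0=O(N)$. Hence, for every fixed $\varepsilon$, the left sides of (9) and (13) tend to zero.

The $N$ converters will follow one waveform, each shifted by one iteration from the previous converter. The waveform rests near one point and moves fastest near another, where the quotient in (4) exceeds $\theta$.

### 5.1 Choice of the Waveform

After changing the signs of $x$ and $\sigma$ if necessary, we have $\sigma'>0$, and there are interior points $x^0<x^1$ with

$$-(\sigma(x^1)-\sigma(x^0))\sigma''(x^1)>2\theta\sigma'(x^1)^2. \tag{15}$$

Let $\psi$ be a primitive of $1/\sigma'$, and let $B=\sigma\circ\psi^{-1}$. Then $B'(\psi(x))=\sigma'(x)^2$, so $B$ is analytic and not affine.

For a $2\pi$-periodic function $\phi$, write $\operatorname{avg}\phi$ for its mean and $\phi_\ell=\operatorname{avg}(\phi e^{-\mathrm i\ell t})$. Let $S$ be an even periodic function with values in the interior of $\psi(X)$. Denote the Fourier coefficients of $B(S)$ by $B_\ell$, and set

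$$R=\tfrac12\sigma''(\psi^{-1}(S))\,S'^2,\qquad P(S)=-\operatorname{avg}\big[(B(S)-B_0)R\big],$$

$$Q(S)=\sum_{\ell\ge1}2\ell^2\max\{S_\ell B_\ell,0\}.$$

For an odd function $\Omega$, set

$$T_\ell(\Omega)=\operatorname{Im}\big[S_\ell\,(B'(S)\Omega)_\ell+B_\ell\overline{\Omega_\ell}\big].$$

**Lemma 11.** There is an even trigonometric polynomial $S$ of some degree $H\ge2$ such that:

(i) $P(S)>\theta Q(S)$, and $S_1,\dots,S_H\ne0$;

(ii) the map $\Omega\mapsto(T_2(\Omega),\dots,T_H(\Omega))$ is invertible on the odd trigonometric polynomials with frequencies $2,\dots,H$.

**Proof.** We first construct a Lipschitz function with $P>\theta Q$. Put $s^0=\psi(x^0)$ and $s^1=\psi(x^1)$. For large $c$, let $S$ solve

$$S'=-c\,e^{c(S-s^0)},\qquad S(0)=s^1,$$

until it reaches $s^0$, which takes time at most $c^{-2}$. Keep $S=s^0$ up to $t=\pi$, and extend it evenly and periodically.

On the decreasing part, $S''=cS'^2$ and $B(S)''=(B''(S)+cB'(S))S'^2\ge0$. Thus $S$ and $B(S)$ are convex on $[0,\pi]$ and constant near $\pi$. As in Pólya's criterion, any such even function has nonnegative coefficients for $\ell\ge1$, because

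$$\int_0^\pi\phi\cos\ell t\,dt=\ell^{-2}\int_0^\pi(1-\cos\ell t)\,d\phi'.$$

Parseval's identity therefore gives $Q(S)=\operatorname{avg}[B'(S)S'^2]$. As $c\to\infty$, we have $B_0\to\sigma(x^0)$. The measure $S'^2dt=c\,e^{c(s-s^0)}|ds|$, once normalized, concentrates at $s=s^1$. By (15), $P(S)>\theta Q(S)$ for large $c$.

Both $P$ and $Q$ are continuous in the Sobolev norm $\|S\|_{L^2}+\|S'\|_{L^2}$. Hence the inequality holds on a nonempty open set of even polynomials of degree at most $H$, for some $H\ge2$.

The determinant of the map in (ii) is analytic on the convex open set of all admissible even polynomials of degree at most $H$. It suffices to show that it is not identically zero, since (i) and (ii) then hold at a generic point of the previous open set.

Choose $S_0$ at which no derivative of $B$ vanishes, except those that vanish identically. Put $S_\ell=\delta^{2\ell-1}$ for $1\le\ell\le H$. In the Taylor expansion of $B_\ell$ about $S_0$, a term of order $p$ carries the power

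$$\delta^{\,2(|\ell_1|+\dots+|\ell_p|)-p},\qquad \ell_1+\dots+\ell_p=\ell,\quad \ell_1,\dots,\ell_p\ne0.$$

For $2\le\ell\le H$, the lowest power arises exactly when all indices are positive and $p=\min\{\ell,\deg B\}\ge2$. Here $\deg B=\infty$ if $B$ is not a polynomial. These terms have the same nonzero coefficient, so $S_\ell/B_\ell\to0$ as $\delta\to0$.

In the coordinates $\operatorname{Im}\Omega_\ell$, the matrix in (ii) with row $\ell$ divided by $B_\ell$ therefore tends to $-I$. ∎

### 5.2 Construction of the Orbit

**Proof of Theorem 10.** Take $S$ from Lemma 11. Let $h=2\pi/N$, $t_k=kh$ and $S^h=S+h\Omega$, where $\Omega$ is an odd polynomial as in (ii), to be chosen below.

*One converter.* Start from $\psi(x_0)=S(0)$ and iterate

$$x_{k+1}=x_k+h\sigma'(x_k)\big[ha+(S^h)'(t_k+h/2)\big], \tag{16}$$

with $a$ in a bounded interval. Taylor's formula gives

$$\Delta\psi=h(S^h)'(t_k+h/2)+h^2\big[a-\tfrac12\sigma''(x_k)S'(t_k)^2\big]+O(h^3).$$

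Summing once shows that $\psi(x_k)=S(t_k)+O(h)$ for $k\le N$, so the iterates stay inside $X$. Inserting this estimate and summing again gives

$$\psi(x_k)=S^h(t_k)+h\int_0^{t_k}(a-R)\,dt+O(h^2).$$

By the intermediate value theorem, $x_N=x_0$ for some $a=\operatorname{avg}R+O(h)$. Fix this $a$ and extend $x_k$ periodically.

Let $U(t)=\int_0^t(\operatorname{avg}R-R)$, which is periodic and independent of $\Omega$. Let $\hat\beta_\ell=N^{-1}\sum_{k<N}\sigma(x_k)e^{-\mathrm i\ell t_k}$. Then

$$\hat\beta_\ell=B_\ell+h\big(B'(S)(\Omega+U)\big)_\ell+O(h^2).$$

For $1\le\ell\le H$, it follows that

$$\operatorname{Re}\big(\hat\beta_\ell\overline{S^h_\ell}\big)=S_\ell B_\ell+O(h),\qquad \operatorname{Im}\big(\hat\beta_\ell\overline{S^h_\ell}\big)=hI_\ell+O(h^2), \tag{17}$$

where $I_\ell=T_\ell(\Omega)+S_\ell\operatorname{Im}(B'(S)U)_\ell$.

*Choice of $\Omega$.* Parseval's identity and integration by parts give, for every $\Omega$,

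$$\sum_{\ell=1}^H2\ell I_\ell=\operatorname{avg}\big[B'(S)(\Omega+U)S'+B(S)\Omega'\big]=-\operatorname{avg}[B(S)U']=-P(S). \tag{18}$$

By (i), there are numbers $\bar A_\ell>\max\{S_\ell B_\ell,0\}$ with $\theta\sum_\ell2\ell^2\bar A_\ell=P(S)$. By (ii), we can choose $\Omega$ so that $I_\ell=-\theta\ell\bar A_\ell$ for $\ell\ge2$. By (18), the same equality then holds for $\ell=1$.

Put

$$\zeta_\ell=e^{\mathrm i\ell h},\qquad \chi_\ell=1+\theta(1-\zeta_\ell^{-1}),\qquad \omega_\ell=\tfrac2h\sin\tfrac{\ell h}2.$$

Define real numbers $A_\ell,C_\ell$ by

$$\hat\beta_\ell\overline{S_\ell^h}=A_\ell/\chi_\ell-C_\ell. \tag{19}$$

Since $1/\chi_\ell=1-\mathrm i\theta\ell h+O(h^2)$, (17) gives $A_\ell\to\bar A_\ell>0$ and $C_\ell\to\bar A_\ell-S_\ell B_\ell>0$. For large $N$ we can therefore define $c_\ell,g_\ell>0$ by

$$c_\ell^2=2\ell\omega_\ell|S_\ell^h|^2/A_\ell,\qquad g_\ell^2=\omega_\ell^2C_\ell/A_\ell.$$

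Both have finite positive limits as $N\to\infty$.

*The instance.* Let $r=2H+1$ and identify $\mathbf R^r$ with $\mathbf R\times\mathbf C^H$. Converter $j\in\{0,\dots,N-1\}$ has curve $\sigma$ and column

$$u_j=N^{-1/2}\big(1,\ c_1e^{-\mathrm it_j},\dots,\ c_He^{-\mathrm iHt_j}\big).$$

For each $\ell$, add two supplies with identity curves. Their columns are $g_\ell$ times the real and imaginary unit vectors of the $\ell$-th complex coordinate. We regard them as one complex supply $s_\ell$, and take their limits wide enough to be inactive. The load is $\sqrt N(\hat\beta_0,0,\dots,0)$.

Setting every $\beta_j=\hat\beta_0$ and every $s_\ell=0$ is feasible. Together with $\lambda^*=0$, this is a solution pair.

*The orbit.* Define

$$x_{j,k}=x_{j+k},\qquad s_{\ell,k}=\sqrt N\,Z_\ell\zeta_\ell^k,\qquad y_k=\sqrt N\big(ha,\ Y_1\zeta_1^k,\dots,\ Y_H\zeta_H^k\big),$$

where

$$Y_\ell=\frac{2\mathrm i\ell S^h_\ell\,e^{-\mathrm i\ell h/2}}{c_\ell\chi_\ell},\qquad Z_\ell=\frac{2\ell g_\ell S_\ell^h}{c_\ell\omega_\ell}.$$

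The $\ell$-th complex coordinate of $\hat y_k$ is $\sqrt N\chi_\ell Y_\ell\zeta_\ell^{k+1}$. Hence

$$u_j^T\hat y_k=ha+(S^h)'(t_{j+k}+h/2),$$

and Step 3 for the converters is exactly (16). Step 3 for the supplies and Step 1 reduce to

$$(\zeta_\ell-1)Z_\ell=hg_\ell\zeta_\ell\chi_\ell Y_\ell,\qquad (\zeta_\ell-1)Y_\ell=-h(c_\ell\hat\beta_\ell+g_\ell Z_\ell).$$

Since $\zeta_\ell-1=\mathrm ih\omega_\ell e^{\mathrm i\ell h/2}$, the first equation follows from the definitions. After multiplication by $-\overline{S^h_\ell}/(hc_\ell)$, the second becomes (19). The first coordinate of the mismatch is zero, and Step 2 is trivial for $m=1$.

We have thus obtained an exact periodic orbit. Since $Y_1\ne0$, the price changes at every step, so the mismatch never vanishes. Finally, $c_\ell,g_\ell,Y_\ell,Z_\ell$ are bounded as $N\to\infty$, which gives (c). ∎

**Remark 12.** By (5), Theorem 10 applies to the hub curve on $[0,1]$ whenever $\kappa>1+\theta$. This includes $\kappa=2.25$ with $\theta=1$. For any fixed $\theta$, it also applies to $\sigma(x)=x+c^{-3/2}\sin cx$ on $[0,1]$ with $c$ large. These curves tend to the identity in $C^1$. Thus the bi-Lipschitz constants commonly used to quantify hidden convexity cannot replace $\nu$ in the threshold.

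## 6. CONCLUSION

Dual splitting can update the dispatch factors directly when $\kappa<1+\theta$ and the stepsize satisfies (9) and (13). For the original extrapolation, the critical efficiency ratio is 2, and any larger ratio can be handled by increasing $\theta$. Over the class (3), with an unrestricted number of balance equations, the threshold cannot be improved.

Three questions remain open. The first is the boundary case $\theta=\nu$. The second is whether the threshold is higher with exactly two balance equations, where beyond $\kappa=1+\theta$ we have only the system-dependent guarantee of Theorem 9. The third is whether the residual bound of Theorem 8(b), proved here for the best iterate, holds at the last iterate for general convex costs.
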